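# Dimension-Free Exact Penalization for Rank Constrained Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li and Xiang proved that a partial regularizer $\sum_{i>r}\phi(\sigma_i(X))$ is an exact penalty for the constraint $\mathrm{rank}(X)\le r$, provided that low-rank truncation preserves the other constraints. We remove this hypothesis for arbitrary linear equations and inequalities, and assume no constraint qualification in its place. Let $\theta(k,r)$ be the supremum of the exponents $\alpha$ for which $\phi(t)=t^\alpha$ is exact for all problems with $k$ linear constraints, over all matrix sizes. We show that $\theta(k,r)$ is positive, that it equals $1/2$ precisely when $k\le r$, and that $\log(1/\theta(k,r))$ is of order $(k/r)^2\log(1+r^2/k)$ for all $k\ge 3r$. The underlying error bounds improve a bound of Chen, Sun and Zhang, whose exponent decays exponentially with the number of matrix entries.

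**Keywords:** rank constraint, partial regularization, exact penalty, Hölder error bound, Łojasiewicz exponent.

**AMS subject classifications:** 90C26, 90C30, 14P10, 15A03

## 1 Introduction

Low-rank models in matrix completion, system identification and control often come with linear side information, such as prescribed entries, marginals or bounds. They have the form

$$\min_X\{g(X):\ \mathrm{rank}(X)\le r,\ X\in\mathcal X\},\tag{1}$$

$$\mathcal X=\{X\in\mathbb R^{m\times n}:\ \mathcal A(X)\in\mathcal C\},\tag{2}$$

where $1\le r<q:=\min(m,n)$, the map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^k$ is linear with $k\ge1$, and $\mathcal C$ is a convex polyhedron. A standard way to treat the rank constraint (see [9, 15]) is to penalize the trailing singular values:

$$\min_{X\in\mathcal X}\ g(X)+\lambda\Phi(X),\qquad \Phi(X)=\sum_{i=r+1}^q\phi(\sigma_i(X)).\tag{3}$$

We call (3) *exact* if it has the same global minimizers as (1) for all sufficiently large $\lambda$.

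Lu, Li and Xiang [15, Theorem 4.1] proved exactness for closed sets $\mathcal X$ under two hypotheses. One is a Lipschitz-type condition on $g$. The other is that each $X\in\mathcal X$ has a best rank-$r$ approximation lying in $\mathcal X$. Prescribing a single entry of $X$ can already destroy the second hypothesis. For the cardinality constraint, also studied in [15], polyhedral sets cause no difficulty, since Hoffman's bound [11] applies to each support. We therefore consider only the rank constraint.

Exactness is known for several special sets [5, 14], and in some settings at d-stationary points [20]. Qian, Pan and Liu [17] derived it from a calmness condition, which they verified by normal cone criteria. The recent smooth penalty of Wang, Xiao and Liu [19] also relies on a constraint qualification.

Without such conditions, the closest result is due to Chen, Sun and Zhang [6, Proposition 3.6]. For affine $\mathcal X$ and $m\ge n$, their error bound yields exactness of $\phi(t)=t^\alpha$ with

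$$\alpha=\frac{1}{2\cdot 9^{\,n(m+n-r)-1}}.$$

They left the tightness of this exponent open. General effective Łojasiewicz inequalities over the reals [4, 13] also depend on the number of variables, in contrast with the complex case [12].

In this paper we show that the matrix size can be eliminated, and we find what replaces it. Let $\theta(k,r)$ be the supremum of those $\alpha>0$ for which $\phi(t)=t^\alpha$ is exact for every feasible problem (1)–(2), of any size, whose objective is locally Lipschitz and level-bounded on $\mathcal X$. Put

$$E(k,r)=\Big(\frac kr\Big)^2\log\Big(1+\frac{r^2}{k}\Big).\tag{4}$$

Theorems 3.1 and 4.1 give the following.

(i) $\theta(k,r)=1/2$ if $k\le r$, whereas $\theta(k,r)\le1/3$ if $k>r$.

(ii) $\theta(k,r)\ge 1/(2\cdot 9^k)$ for all $k$ and $r$.

(iii) There is an absolute constant $c_0$ such that
$$\frac1{288}E(k,r)\ \le\ \log\frac1{\theta(k,r)}\ \le\ c_0E(k,r)\qquad\text{for all }k\ge3r.$$

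One may always take $k\le mn$, so (ii) improves the exponent of [6] in every instance. By (iii), the best exponent is polynomially small in $r$ when $k/r\ge3$ is fixed. It is exponentially small in $k$ once $k$ is of order $r^2$ or more. As in [15], our positive results also carry local minimizers of (1) to local minimizers of (3).

Section 2 proves an error bound for quadratic systems that are affine in some of their variables. Section 3 establishes exactness, Section 4 proves sharpness, and Section 5 lists what remains open.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on matrices, and $\mathrm{dist}$ for the corresponding distance. The nuclear norm is $\|\cdot\|_*$, the $i$th largest singular value is $\sigma_i$, and the $i$th coordinate vector is $e_i$. The feasible set of (1) is $\mathcal F$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data and on a given bounded set, but not on the point chosen in that set.

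## 2 General penalization and error bound results

We use the following standing assumption.

**Assumption 1.** *The set $\mathcal F$ is nonempty. The function $g$ is Lipschitz on bounded subsets of $\mathcal X$ and has bounded sublevel sets in $\mathcal X$. The function $\phi:\mathbb R_+\to\mathbb R_+$ is nondecreasing, and $\phi(0)=0$.*

We say that a closed set $\mathcal X$ *admits the exponent* $\alpha>0$ if, on each bounded subset of $\mathcal X$,

$$\mathrm{dist}(X,\mathcal F)\le C\sigma_{r+1}(X)^\alpha.\tag{5}$$

It then admits every smaller exponent. The first lemma is the classical passage from an error bound to an exact penalty (cf. [7], [15, Section 2] and [17]).

**Lemma 2.1.** *Suppose that a closed set $\mathcal X$ admits the exponent $\alpha$, and that*

$$\liminf_{t\to0^+}\phi(t)/t^\alpha>0.\tag{6}$$

*Then (3) is exact. Moreover, given a bounded set, all local minimizers of (1) in that set are local minimizers of (3) once $\lambda$ is large enough.*

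*Proof.* Let $B\subseteq\mathcal X$ be bounded. For $X\in B$, let $Y$ be a nearest point of $\mathcal F$. These points $Y$ form a bounded set, and $t^\alpha\le C\phi(t)$ on bounded intervals. Hence there is $\bar\lambda>0$ with

$$g(Y)\le g(X)+\bar\lambda\Phi(X)\qquad\forall X\in B.\tag{7}$$

Let $g^*$ be the optimal value of (1), which is attained, and take $B=\{X\in\mathcal X:g(X)\le g^*\}$. The inequality $g+\lambda\Phi\ge g^*+(\lambda-\bar\lambda)\Phi$ holds on $B$ by (7), and trivially on $\mathcal X\setminus B$. The zero set of $\Phi$ in $\mathcal X$ is $\mathcal F$, so the two problems have the same global minimizers for $\lambda>\bar\lambda$.

For the second claim, let $B$ consist of the points of $\mathcal X$ within distance one of the given set, and let $X^*$ be a local minimizer of (1) in that set. Since $\|Y-X^*\|\le2\|X-X^*\|$, we have $g(X^*)\le g(Y)$ for $X$ near $X^*$. Now apply (7). ∎

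We next prove an error bound in which only a few of the variables affect the exponent. We use the Bézout inequality [10] in the following form. If a complex affine variety of degree $d_0$ is cut by polynomial equations of degrees at most $d_1,\dots,d_j$, with all $d_i\ge1$, then the solution set has at most $d_0d_1\cdots d_j$ irreducible components. The idea of counting critical points on the faces of a cube appears in Kollár's treatment of isolated zeros [13].

**Theorem 2.2.** *Let $G:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R^k$ be a polynomial map of degree at most two in $w=(z,x)$ that is affine in $x$ for fixed $z$. Let $\mathcal C$ be a polyhedron with $Z:=G^{-1}(\mathcal C)\ne\emptyset$. Put $d=n_1$. If $G$ is also affine in $z$ for fixed $x$, one may put $d=k$ instead. Then, on each bounded set,*

$$\mathrm{dist}(w,Z)\le C\,\mathrm{dist}(G(w),\mathcal C)^{2/D},\qquad D=\min\Big\{4\cdot3^{d+k},\ 8^{d+1}\binom{k+d+1}{k}\Big\}.\tag{8}$$

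*Proof.* Let $f=\mathrm{dist}(G(\cdot),\mathcal C)^2$, which is continuously differentiable. For a nonempty face $\Gamma$ of $\mathcal C$, let $f_\Gamma=\mathrm{dist}(G(\cdot),\mathrm{aff}\,\Gamma)^2$. This is a polynomial of degree at most four, and of degree at most two in $x$. If the projection of $G(w)$ onto $\mathcal C$ lies in the relative interior of $\Gamma$, then $f$ and $f_\Gamma$ have the same value and gradient at $w$.

Call a set $I$ of coordinates *small* if it contains at most $d$ coordinates of $z$ and at most $k$ coordinates of $x$.

*Step 1: critical values.* Fix a face $\Gamma$ and a small set $I$, and write $a=w_{I^c}$. We claim that there are nonzero complex polynomials $R(a)$ and $S(a)$, with $\deg R\le D$, such that for real $w$ in a bounded set,

$$\nabla_If_\Gamma(w)=0,\quad f_\Gamma(w)>0,\quad S(a)\ne0\quad\Longrightarrow\quad|R(a)|\le Cf_\Gamma(w).\tag{9}$$

Let $\nu=|I^c|$ and consider the constructible set

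$$\Delta=\{(w_{I^c},f_\Gamma(w)):\ w\text{ complex},\ \nabla_If_\Gamma(w)=0\}\subseteq\mathbb C^\nu\times\mathbb C.$$

A complex polynomial has finitely many critical values, so $\dim\Delta\le\nu$. The components of the Zariski closure $\bar\Delta$ of dimension less than $\nu$ project into the zero set of some nonzero polynomial $S(a)$. The components of dimension $\nu$ form the zero set of a squarefree polynomial $\hat R(a,\varphi)$, where $\hat R=1$ if there are none.

The lower-dimensional components and the set $\bar\Delta\setminus\Delta$ have codimension at least two. Hence a generic line $s\mapsto(a(s),\varphi(s))$ meets $\Delta$ in exactly $\deg\hat R$ points. It follows that the solution set of

$$\nabla_If_\Gamma(w_I,a(s))=0,\qquad f_\Gamma(w_I,a(s))=\varphi(s)\tag{10}$$

in the unknowns $(s,w_I)$ has at least $\deg\hat R$ irreducible components. The Bézout inequality gives $\deg\hat R\le4\cdot3^{d+k}$.

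For the other bound, suppose that $I$ contains $d'$ coordinates of $z$ and $k'$ of $x$. The monomials of degree at most four in $(s,z_I)$ and at most one in $x_I$ embed $\mathbb C^{d'+1}\times\mathbb C^{k'}$ as an affine Segre–Veronese variety, of degree $4^{d'+1}\binom{k'+d'+1}{k'}$. The $k'$ equations of (10) given by derivatives in $x_I$ are linear in these monomials. The other $d'+1$ equations are at most quadratic in them. Thus $\deg\hat R\le8^{d'+1}\binom{k'+d'+1}{k'}$, and so $\deg\hat R\le D$.

Finally, write $\hat R=\varphi^j(R(a)+\varphi R_1(a,\varphi))$ with $R\ne0$. Under the hypotheses of (9) we have $R(a)=-\varphi R_1(a,\varphi)$ at $\varphi=f_\Gamma(w)$. This proves the claim.

*Step 2: sparse compensation.* For any $w$ and $\xi=(\xi_z,\xi_x)$, there is $\xi'$ with small support such that

$$G(w+\xi-\xi')=G(w),\qquad\|\xi'\|_1\le\|\xi\|_1.$$

To see this, recall that if $H$ has $k$ rows, then $\min\{\|v'\|_1:Hv'=Hv\}$ has a solution with at most $k$ nonzero entries. If $d=n_1$, put $\xi_z'=\xi_z$. Otherwise obtain $\xi'_z$ by applying this fact to the linear part of $G(\cdot,x)$. Then obtain $\xi_x'$ by applying it to the linear part of $G(z+\xi_z-\xi_z',\cdot)$.

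*Step 3: moving a box along a segment.* Regard the finitely many polynomials $R$ and $S$ of Step 1 as polynomials in $w$. Fix a real vector $v$ with $\|v\|_1=1$ at which none of their top-degree homogeneous parts vanishes.

Let $w\notin Z$ lie in the given bounded set, and let $3\delta$ be its $\ell_\infty$-distance to $Z$. Since $\delta$ is bounded, we may assume that $f(w)$ is small. For $s\in[0,\delta]$, Step 2 with $\xi=sv$ gives a small set $I_0$ such that the box

$$\{w+sv+\eta:\ \mathrm{supp}\,\eta\subseteq I_0,\ \|\eta\|_\infty\le\delta\}$$

contains a point where $f$ equals $f(w)$. The box does not meet $Z$. Hence a minimizer $w'$ of $f$ over the box satisfies $0<f(w')\le f(w)$.

Let $I\subseteq I_0$ be the set of coordinates whose bounds are inactive at $w'$. Then $\nabla_If(w')=0$, and $w'_{I^c}=(w+\delta\chi+sv)_{I^c}$ for some vector $\chi$ with entries in $\{0,\pm1\}$. By (9), every $s\in[0,\delta]$ therefore satisfies

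$$S(w+\delta\chi+sv)=0\qquad\text{or}\qquad|R(w+\delta\chi+sv)|\le Cf(w)$$

for one of finitely many triples $(\Gamma,I,\chi)$.

As polynomials in $s$, these have nonzero leading coefficients that do not depend on $w$ or $\delta$. The first alternative thus holds for only finitely many $s$. The second is impossible when $R$ is constant, because $f(w)$ is small. Otherwise it places $s$ within $Cf(w)^{1/D}$ of one of at most $D$ roots. Comparing Lebesgue measures gives $\delta\le Cf(w)^{1/D}$, which is (8). ∎

## 3 Exact penalization under linear constraints

We now state the main positive result. Apart from feasibility, it imposes no condition on $\mathcal A$ or on the polyhedron $\mathcal C$.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that every set (2) with $\mathcal F\ne\emptyset$ admits the following exponents:*

*(i) $\alpha=1/2$, if $k\le r$;*

*(ii) $\alpha=1/(2\cdot9^k)$, for all $k$ and $r$;*

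*(iii) $\alpha=\exp(-c_0E(k,r))$, if $k>r$.*

*In each case, under Assumption 1 and (6), problem (3) is exact, and each local minimizer of (1) is a local minimizer of (3) for all large $\lambda$.*

By Lemma 2.1, only (5) needs proof. Let $X$ range over a bounded subset of $\mathcal X$ and put $\epsilon=\sigma_{r+1}(X)$, which we may assume to be small. A truncated singular value decomposition gives bounded factors $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with

$$\|X-UV^T\|\le\sqrt q\,\epsilon.\tag{11}$$

The proof of (i) is a quantitative form of the second-order index condition for openness [1, Chapter 20].

*Proof of Theorem 3.1(i) and (ii).* Let $F(U,V)=\mathcal A(UV^T)$, and let $w_0=(U,V)$ be as in (11). Then $\mathrm{dist}(F(w_0),\mathcal C)\le C\epsilon$. The map $F$ is bilinear, so Theorem 2.2 applies with $d=k$. Since multiplication of the factors is Lipschitz on bounded sets, this gives (ii).

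For (i), the case $\mathcal A=0$ follows from (11). Otherwise we may assume that $\mathcal A$ is surjective, after decreasing $k$. Put $b=\mathcal A(X)$ and $\gamma=\min_{\|y\|=1}\sigma_1(\mathcal A^*y)>0$. Let $w$ minimize

$$\|F(w)-b\|+\tfrac\gamma4\|w-w_0\|^2.$$

Suppose that $F(w)-b=\beta y$ with $\beta>0$ and $\|y\|=1$. Choose unit vectors $u,v$ with $u^T(\mathcal A^*y)v\ge\gamma$. For $\zeta\in\mathbb R^r$, let $\xi=(u\zeta^T,-v\zeta^T)$. The condition $F'(w)\xi\in\mathbb Ry$ consists of $k-1<r$ homogeneous linear equations, so it holds for some unit vector $\zeta$. For this choice $\|\xi\|^2=2$, $\langle y,F(\xi)\rangle\le-\gamma$, and

$$\|F(w+s\xi)-b\|=\beta+s\langle y,F'(w)\xi\rangle+s^2\langle y,F(\xi)\rangle+O(s^4).$$

Along this line, the coefficient of $s^2$ in the minimized function is at most $-\gamma/2$. This contradicts minimality.

Thus $F(w)=b$. Comparison with $w_0$ gives $\frac\gamma4\|w-w_0\|^2\le\|F(w_0)-b\|\le C\epsilon$, and (i) follows. ∎

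For (iii), we split the constraints into two families. The first involves only $O(k/r)$ rows and columns, and the second defines an open map. This is similar in spirit to the separation of low-rank from high-rank quadrics in [2].

For subspaces $\mathcal L\subseteq\mathbb R^{m\times n}$, $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$, let

$$\mathcal L(P,Q)=\{M\in\mathcal L:\ u^TMv=0\ \ \forall u\in P^\perp,\ v\in Q^\perp\}.$$

Given an integer $\tau\ge1$, we call $\mathcal L$ *$\tau$-spread* if $\dim\mathcal L(P,Q)\le\tau(\dim P+\dim Q)$ for all $P$ and $Q$. Put $\mathcal Z=(\mathbb R^m\times\mathbb R^n)^{8\tau}$. For $z\in\mathcal Z$ with components $z_j=(u_j,v_j)$, let

$$K(z)=\{M\in\mathcal L:\ M^Tu_j=0,\ Mv_j=0\ \text{ for }j=1,\dots,8\tau\}.$$

**Lemma 3.2.** *Let $\mathcal L$ be $\tau$-spread with $\dim\mathcal L\le4\tau^2$. Then every subspace $\mathcal S\subseteq\mathcal Z$ of codimension at most $\kappa$ contains a point $z$ with $\dim K(z)\le2\tau\lfloor\kappa/(4\tau)\rfloor$.*

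*Proof.* Put $a=\lfloor\kappa/(4\tau)\rfloor$. Let $\mathcal S_j=\{z\in\mathcal S:z_1=\dots=z_{j-1}=0\}$, and let $S_j\subseteq\mathbb R^m\times\mathbb R^n$ be its projection onto the $j$th component. The codimensions of the $S_j$ sum to that of $\mathcal S$. Hence at least $4\tau$ indices $j$ satisfy $\mathrm{codim}\,S_j\le a$. Call these indices good.

Start from $z=0$, and at step $j$ add an element of $\mathcal S_j$. This leaves $z_1,\dots,z_{j-1}$ unchanged and lets $z_j$ be any point of a translate of $S_j$. Let $K\subseteq\mathcal L$ be the subspace defined by the conditions for $z_1,\dots,z_{j-1}$. For $\xi=(u,v)$, define a linear map on $K$ by $\Psi(\xi)M=(M^Tu,Mv)$.

Suppose that $j$ is good. Choose $\xi\in S_j$ for which $\Psi(\xi)$ has maximal rank $\rho$, and let $K'$ and $W$ be its kernel and range. As observed by Flanders [8], $\Psi(\xi')K'\subseteq W$ for every $\xi'\in S_j$. Indeed, suppose that $M\in K'$ and $\Psi(\xi')M\notin W$. For small $s\ne0$, the range of $\Psi(\xi+s\xi')$ contains this vector and $\rho$ vectors close to a basis of $W$. This contradicts maximality.

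Define

$$P^\perp=\{u:(u,0)\in S_j\},\qquad Q^\perp=\{v:(0,v)\in S_j\},$$
$$W_1=\{y:(y,0)\in W\},\qquad W_2=\{y:(0,y)\in W\}.$$

Then $\dim P,\dim Q\le a$ and $\dim W_1+\dim W_2\le\rho$. For $M\in K'$ we have $M^TP^\perp\subseteq W_1$ and $MQ^\perp\subseteq W_2$. So the form $u^TMv$ on $P^\perp\times Q^\perp$ vanishes whenever $v\perp W_1$ or $u\perp W_2$. Such forms span a space of dimension at most $\dim W_1\dim W_2\le\rho^2/4$. The matrices that give the zero form lie in $\mathcal L(P,Q)$. Therefore

$$e:=\dim K-2\tau a\ \le\ \rho+\lfloor\rho^2/4\rfloor\ \le\ \rho^2.$$

Adding a large multiple of $\xi$ to $z_j$ makes $\mathrm{rank}\,\Psi(z_j)\ge\rho$. If $e>0$, this step reduces $e$ to at most $e-\sqrt e\le(\sqrt e-\frac12)^2$. Initially $e\le(2\tau)^2$, and no step increases $e$. After $4\tau$ good steps we have $e\le0$. ∎

The next lemma shows that a spread family of constraints defines an open map at every point, however singular.

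**Lemma 3.3.** *Let $\mathcal L$ be $\tau$-spread of dimension $\ell\le4\tau^2$. For $w=(U,V)$, where $U$ and $V$ have a fixed number $r'\ge32\tau$ of columns, let $F(w)$ be the orthogonal projection of $UV^T$ onto $\mathcal L$. Put $J=1+\lfloor\ell/(4\tau)\rfloor$ and $N=(\ell+1)^J$. Then, for $w$ in a bounded set and $y\in\mathcal L$ with $\|y\|\le1$, there is $w'$ with*

$$F(w')=F(w)+y,\qquad\|w'-w\|\le C\|y\|^{1/N}.$$

*Proof.* We may assume that $y\ne0$, so that $\ell\ge1$. Select two disjoint groups of $16\tau$ column indices. Within a group, collect the first $8\tau$ columns of $U$ and the last $8\tau$ columns of $V$ into $z\in\mathcal Z$, and collect the remaining columns into $x$. The group contributes $T(z)x$ to $F$, where $T(z)$ is a linear map depending linearly on $z$. The kernel of its adjoint is $K(z)$, so $\mathrm{rank}\,T(z)=\ell-\dim K(z)$.

Put $\kappa_0=\ell$ and $\kappa_{i+1}=2\tau\lfloor\kappa_i/(4\tau)\rfloor\le\kappa_i/2$. For $i\ge1$, the integers $\kappa_i/(2\tau)$ start at $J-1$ and decrease strictly until they vanish. Hence $\kappa_J=0$.

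We first claim the following. For $z$ in a bounded set, $\eta\in(0,1]$, and any subspace $\mathcal S\subseteq\mathcal Z$ of codimension at most $\kappa_i$, there is $\zeta\in\mathcal S$ with

$$\|\zeta\|\le\eta,\qquad\sigma_{\ell-\kappa_{i+1}}(T(z+\zeta))\ge c\eta^\ell,\tag{12}$$

where $c$ does not depend on $\mathcal S$.

Fix orthonormal bases and let $j=\ell-\kappa_{i+1}\ge1$. By Lemma 3.2 and compactness of the Grassmannians, each such $\mathcal S$ contains a unit vector $\xi$ for which some $j\times j$ minor of $T(\xi)$ has absolute value at least $c$. This minor is the leading coefficient of the corresponding minor of $T(z+s\xi)$, a polynomial of degree $j$ in $s$. That polynomial therefore has absolute value at least $c\eta^j$ for some $s\in[0,\eta]$. A $j\times j$ minor is at most $\sigma_1^{j-1}\sigma_j$ in absolute value, and $\sigma_1$ is bounded. This proves (12).

Now let $\delta\in(0,1]$ and $N_i=(\ell+1)^i$. We show by induction on $i\le J$ that $w$ can be moved by at most $C\delta$, without changing $F(w)$, so that one group $(z,x)$ has the following property.

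$(\mathrm P_i)$ There is a subspace $\mathcal E\subseteq\mathcal L$ of codimension $\kappa_i$ such that each $y'\in\mathcal E$ equals $T(z)\xi$ for some $\xi$ with $\|\xi\|\le C\delta^{1-N_i}\|y'\|$.

For $i=0$, take $\mathcal E=\{0\}$. Suppose that $(z,x)$ satisfies $(\mathrm P_i)$, and let $(z',x')$ be the other group. The subspace $\mathcal S=\{\zeta:T(\zeta)x'\in\mathcal E\}$ has codimension at most $\kappa_i$. Apply (12) to $z'$ with $\eta=\delta^{N_i}$, and replace $z'$ by $z'+\zeta$.

This changes $F$ by $T(\zeta)x'$, an element of $\mathcal E$ of norm at most $C\delta^{N_i}$. By $(\mathrm P_i)$, a change of $x$ of size at most $C\delta$ cancels it exactly. Since $\ell N_i\le N_{i+1}-1$, inequality (12) shows that the group $(z'+\zeta,x')$ satisfies $(\mathrm P_{i+1})$, with the new $\mathcal E$ spanned by the leading left singular vectors. This completes the induction.

At $i=J$ we have $\mathcal E=\mathcal L$. Take $\delta=\|y\|^{1/N}$. One more change of size at most $C\delta$ then adds $y$ to $F$. ∎

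*Proof of Theorem 3.1(iii).* Let $\tau=\lfloor r/36\rfloor$. If $k>4\tau^2$, then $r<36(\tau+1)<54\sqrt k$. Since $\log(1+t)/t$ is decreasing, $E(k,r)$ is then at least an absolute constant times $k$, and (iii) follows from (ii). So assume that $k\le4\tau^2$. In particular, $\tau\ge1$ and $\tau\ge r/72$.

*Splitting the constraints.* Let $\mathcal L$ be the range of $\mathcal A^*$. Choose $P$ and $Q$ to maximize

$$\dim\mathcal L(P,Q)-\tau(\dim P+\dim Q).$$

The maximum is nonnegative, so $p:=\dim P+\dim Q\le k/\tau\le4\tau$.

After orthogonal changes of basis, partition matrices into $2\times2$ blocks according to $P\oplus P^\perp$ and $Q\oplus Q^\perp$. Then $\mathcal L(P,Q)=\{M\in\mathcal L:M_{22}=0\}$. Let $\bar{\mathcal L}=\{M_{22}:M\in\mathcal L\}$. For $P'\subseteq P^\perp$ and $Q'\subseteq Q^\perp$,

$$\dim\mathcal L(P\oplus P',Q\oplus Q')=\dim\mathcal L(P,Q)+\dim\bar{\mathcal L}(P',Q').$$

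By maximality, $\bar{\mathcal L}$ is $\tau$-spread.

Choosing a suitable basis of $\mathcal L$ and changing $\mathcal C$ accordingly, we may write $\mathcal A=(\mathcal A_0,\mathcal A_1)$. Here $\mathcal A_0(X)$ does not depend on $X_{22}$, and the $(2,2)$ blocks of the matrices defining $\mathcal A_1$ form an orthonormal basis of $\bar{\mathcal L}$. Let $\mathcal C_0$ be the projection of $\mathcal C$ onto the coordinates of $\mathcal A_0$; it is a polyhedron. If either family is empty, the corresponding step below is skipped.

*Restoring the first family.* In (11), the top blocks of $U$ and $V$ have $p$ rows in total. Multiply $U$ and $V$ on the right by the same orthogonal matrix so that these rows vanish outside the first $p$ columns. Then

$$UV^T=\begin{pmatrix}U_1\\U_2\end{pmatrix}\begin{pmatrix}V_1\\V_2\end{pmatrix}^T+\begin{pmatrix}0&0\\0&U_3V_3^T\end{pmatrix},\tag{13}$$

where $U_1,U_2,V_1,V_2$ have $p$ columns, and $U_3,V_3$ have $r-p\ge32\tau$ columns.

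The value of $\mathcal A_0$ on (13) is a quadratic map $G$ of $z=(U_1,V_1)\in\mathbb R^{p^2}$ and $x=(U_2,V_2)$, and it is affine in $x$. Every point of $\mathcal F$ has a representation (13), so $G^{-1}(\mathcal C_0)\ne\emptyset$. Apply Theorem 2.2 with $d=p^2$, padding $G$ with zeros to have $k$ components. It yields a matrix $\tilde X$ of the form (13), with the same $U_3$ and $V_3$, such that

$$\mathcal A_0(\tilde X)\in\mathcal C_0,\qquad\|\tilde X-X\|\le C\epsilon^{2/D},\qquad D\le8^{p^2+1}\binom{k+p^2+1}{k}.$$

*Restoring the second family.* The polyhedron $\{b:(\mathcal A_0(\tilde X),b)\in\mathcal C\}$ is nonempty. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its inequalities, and the constant is independent of the right-hand side. Since $\mathcal A(X)\in\mathcal C$, the point $\mathcal A_1(\tilde X)$ lies within $C\epsilon^{2/D}$ of this polyhedron.

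By Lemma 3.3 for $\bar{\mathcal L}$, a change of $(U_3,V_3)$ of size at most $C\epsilon^{2/(DN)}$ moves $\mathcal A_1(\tilde X)$ into the polyhedron, where $N\le(k+1)^{1+k/(4\tau)}$. This change does not affect $\mathcal A_0(\tilde X)$, and the resulting matrix has rank at most $r$. Hence $\mathcal X$ admits the exponent $2/(DN)$.

*Size of the exponent.* Let $\omega=k/r>1$, and note that $r^2/k\ge1$. Since $p\le72\omega$, the integer $j=\lceil(73\omega)^2\rceil$ is at least $p^2+1$. Also $k/j\le r^2/k$. Thus

$$\log D\le\log\Big(8^j\binom{k+j}{j}\Big)\le j\log\big(8\mathrm e(1+r^2/k)\big).$$

Since $k+1\le\omega^2(1+r^2/k)$, we also have

$$\log N\le19\omega\big(2\log\omega+\log(1+r^2/k)\big).$$

Both bounds are at most an absolute constant times $E(k,r)$. ∎

**Remark 1.** Suppose that $0\in\mathcal C$, and let $\mathcal X_0$ be a closed convex set with $0$ in its interior, such as a norm ball. Then Theorem 3.1 also holds for $\mathcal X\cap\mathcal X_0$. Indeed, the gauge $\gamma$ of $\mathcal X_0$ is Lipschitz. If $Y\in\mathcal F$ is nearest to $X\in\mathcal X\cap\mathcal X_0$, then $Y/\max(1,\gamma(Y))$ lies in $\mathcal F\cap\mathcal X_0$ and is within $C\|X-Y\|$ of $X$ on bounded sets.

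When $k<r$, polyhedrality can be dropped, and there is an explicit penalty parameter that does not depend on $\mathcal A$. The proof is a local variant of the rank reduction argument of Barvinok [3] and Pataki [16].

**Theorem 3.4.** *Let $k<r$, and let $\mathcal X=\{X:(\mathcal A(X),\|X\|_*)\in\mathcal D\}$ for an arbitrary closed set $\mathcal D\subseteq\mathbb R^k\times[0,R]$. When $m=n$, this set may also be intersected with the cone of symmetric positive semidefinite matrices. Suppose that $\mathcal X\ne\emptyset$ and that $g$ is $L$-Lipschitz on $\mathcal X$. Then (1) and (3) with $\phi(t)=\sqrt t$ have the same global minimizers whenever $\lambda>L\sqrt{2R/(r-k)}$.*

*Proof.* Let $X=U\,\mathrm{Diag}(\sigma)V^T\in\mathcal X$ be a singular value decomposition with $\sigma\in\mathbb R^q$, taking $U=V$ in the semidefinite case. Let $W_r\in\mathbb R^{q\times r}$ be diagonal with entries $\sqrt{\sigma_1},\dots,\sqrt{\sigma_r}$. For $i=r+1,\dots,q$, put $W_i=W_{i-1}+\sqrt{\sigma_i}\,e_i\zeta_i^T$, with a unit vector $\zeta_i\in\mathbb R^r$ to be chosen. Then

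$$W_iW_i^T=W_{i-1}W_{i-1}^T+\sigma_ie_ie_i^T+\sqrt{\sigma_i}\,H_i,\qquad H_i=W_{i-1}\zeta_ie_i^T+e_i\zeta_i^TW_{i-1}^T.$$

The equation $\mathcal A(UH_iV^T)=0$ holds for $\zeta_i$ in a subspace of dimension at least $r-k$. Since $\|W_{i-1}\|^2\le\|X\|_*\le R$, some member $\zeta_i$ of an orthonormal basis of this subspace satisfies $\|W_{i-1}\zeta_i\|^2\le R/(r-k)$. We choose this vector.

Only the first $i-1$ rows of $W_{i-1}$ can be nonzero. Hence the matrices $H_i$ have zero diagonals and disjoint supports. The matrix $Y=UW_qW_q^TV^T$ therefore satisfies $\mathcal A(Y)=\mathcal A(X)$ and $\|Y\|_*=\|X\|_*$, and it is semidefinite if $U=V$. Thus $Y\in\mathcal F$, and

$$\|Y-X\|^2\le\frac{2R}{r-k}\sum_{i>r}\sigma_i\le\frac{2R}{r-k}\,\Phi(X)^2.$$

This gives (7) on all of $\mathcal X$ with $\bar\lambda=L\sqrt{2R/(r-k)}$. We conclude as in Lemma 2.1. ∎

## 4 Sharpness of the exponents

In this section we prove upper bounds on $\theta(k,r)$. All the examples use linear equations only.

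**Theorem 4.1.** *(i) We have $\theta(k,r)\le1/2$ for all $k\ge1$, and $\theta(k,r)\le1/3$ for $k>r$.*

*(ii) If $k\ge3r$, then $\log(1/\theta(k,r))\ge E(k,r)/288$.*

Each bound comes from a curve of nearly feasible matrices, through the following lemma.

**Lemma 4.2.** *Let $\mathcal X$ be an affine subspace of codimension at most $k$, and let $\bar X\in\mathcal F$. Suppose that a curve $X(s)\in\mathcal X$ satisfies, as $s\to0^+$,*

$$\|X(s)-\bar X\|=O(s),\qquad\mathrm{dist}(X(s),\mathcal F)\ge cs,\qquad\sigma_{r+1}(X(s))=O(s^N).\tag{14}$$

*Then $\theta(k,r)\le1/N$. In fact, there is one objective satisfying Assumption 1 for which no $\phi$ with $\phi(t)=o(t^{1/N})$ as $t\to0^+$ is exact.*

*Proof.* The function $g(X)=\|X-\bar X\|^2-\mathrm{dist}(X,\mathcal F)$ satisfies Assumption 1. The point $\bar X$ is the unique solution of (1), with value $0$. For any $\lambda$, the objective of (3) at $X(s)$ is at most $-cs+o(s)$. So $\bar X$ is not even a local minimizer of (3). ∎

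*Proof of Theorem 4.1(i).* With $A\in\mathbb R^{r\times r}$, $u,v\in\mathbb R^r$ and $\beta\in\mathbb R$ free, consider the two subspaces of matrices

$$\begin{pmatrix}A&u\\v^T&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}A&u\\v^T&\beta\\\beta e_1^T&0\end{pmatrix}.$$

Their codimensions are $1$ and $r+1$. Define $X(s)$ by $A=I$, $u=v=se_1$ and $\beta=s^2$, and let $\bar X=X(0)$. Replacing the last entry by $s^2$ in the first case, and by $s^3$ in the second, gives a matrix of rank $r$.

For invertible $A$, the Schur complement shows that feasibility requires $v^TA^{-1}u=0$ in the first case. In the second case it requires $(v^TA^{-1}u)(e_1^TA^{-1}u)=0$. For small $s$, both factors are positive at all matrices within $s/10$ of $X(s)$. Thus (14) holds with $N=2$ and $N=3$, respectively. ∎

**Remark 2.** The $\ell_1$, Log, Capped-$\ell_1$, MCP and SCAD regularizers considered in [15] all satisfy $\phi(t)=O(t)$. By the first example, each of them can fail to be exact when a single entry of $X$ is prescribed.

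For (ii), we embed a perturbation of the classical chain $t_{a+1}=t_a^d$ (see [13, Example 1]) in a matrix product. The aim is to fit $p^2$ links of the chain into $O(p)$ columns. The index pattern that achieves this is taken from Strassen's degeneration of matrix multiplication to independent scalar products [18].

**Proposition 4.3.** *Let $p,\ell\ge1$ and $d\ge2$ be integers such that $\rho:=2p-1\le r$ and*

$$k\ge\rho\big(r+\ell(d-1)p\big)+\ell p\big(r+(d-1)p\big).\tag{15}$$

*Then $\theta(k,r)\le d^{-\ell p^2}$.*

*Proof.* *A triangular product.* Let $M=\ell p^2$. Index the coordinates of $\mathbb R^M$ by triples $(\nu,i,j)$ with $1\le\nu\le\ell$ and $1\le i,j\le p$. Coordinates outside this range are read as zero. Number the triples $1,\dots,M$ so that $i-j$ is nondecreasing.

For $x,t\in\mathbb R^M$, define $B_\nu(x)\in\mathbb R^{p\times\rho}$ and $T_\nu(t)\in\mathbb R^{\rho\times p}$ by

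$$B_\nu(x)_{il}=x_{\nu,i,l-i},\qquad T_\nu(t)_{lj}=t_{\nu,l-j,j}\qquad(l=2,\dots,2p).$$

Define a bilinear product on $\mathbb R^M$ by

$$(x\star t)_{\nu,i,j}=\big(B_\nu(x)T_\nu(t)\big)_{ij}=\sum_{u\in\mathbb Z}x_{\nu,i,j+u}\,t_{\nu,i+u,j}.$$

If $u>0$, then $(\nu,i+u,j)$ comes after $(\nu,i,j)$ in the numbering. If $u<0$, then $(\nu,i,j+u)$ does. Hence $(x\star t)_a$ equals $x_at_a$ plus terms $x_bt_{b'}$ with $\max(b,b')>a$.

Put $t^{\star1}=t$ and $t^{\star(h+1)}=t^{\star h}\star t$. Let $\mu_a=\max_{b>a}|t_b|$, with $\mu_M=0$. Then, for $\|t\|\le1$ and $h\le d$,

$$(t^{\star h})_a=t_a^h+O(\|t\|\mu_a).\tag{16}$$

This follows by induction on $h$. Indeed, (16) for a given $h$ implies that $(t^{\star h})_b=O(\|t\|)$ for all $b$, and that $(t^{\star h})_b=O(\mu_a)$ for $b>a$. So every additional term in $(t^{\star h}\star t)_a$ is $O(\|t\|\mu_a)$.

*The affine subspace.* Let $x^1=t,x^2,\dots,x^{d-1}\in\mathbb R^M$ be free, and put $x^d=(t_2,\dots,t_M,0)$. Let $\mathcal X$ consist of all matrices

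$$X=\begin{pmatrix}A&0&0\\ *&I_\rho&T\\ *&B&W\end{pmatrix}$$

with the following blocks.

- The square block $A$ of order $r-\rho$ and the blocks marked $*$ are free. They are absent if $r=\rho$.
- $T=(T_1(t),\dots,T_\ell(t))$.
- The rows of $B$ and $W$ are divided into blocks of height $p$, indexed by $(\nu,h)$ with $1\le\nu\le\ell$ and $1\le h<d$. Block $(\nu,h)$ of $B$ is $B_\nu(x^h)$.
- In row block $(\nu,h)$ of $W$, the $\nu$th column block is $(x^{h+1}_{\nu,i,j})_{i,j}$. The other column blocks are free.

The right-hand side of (15) counts the entries outside the free blocks. Hence $\mathcal X$ is an affine subspace of codimension at most $k$. For invertible $A$,

$$\mathrm{rank}(X)=r+\mathrm{rank}(W-BT).$$

Let $\bar X\in\mathcal F$ be given by $A=I$, with all other parameters zero. A feasible matrix near $\bar X$ has $W=BT$, so $x^{h+1}=x^h\star t$ for all $h<d$. Therefore

$$t_{a+1}=(t^{\star d})_a\quad(a=1,\dots,M),\qquad t_{M+1}:=0.\tag{17}$$

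If $t_b=0$ for all $b>a$, then by (16) the $a$th equation reads $t_a^d=0$. Backward induction shows that $t=0$ at every feasible matrix near $\bar X$.

*The curve.* The map $t\mapsto t^{\star d}$ is homogeneous of degree $d\ge2$. By the implicit function theorem, the first $M-1$ equations of (17) therefore have a solution $t(s)=O(s)$ with $t_1(s)=s$.

For small $s$, this solution satisfies $|t_{a+1}|\le2|t_a|^d$ for all $a<M$. To see this, argue by backward induction. The inequalities for larger indices give $\mu_a=|t_{a+1}|$. Then (16) gives $|t_{a+1}|\le|t_a|^d+O(s)|t_{a+1}|$, which implies the claim. Consequently,

$$(t^{\star d})_M=t_M^d=O(s^{d^M}).$$

Define $X(s)\in\mathcal X$ by taking $A=I$, the blocks $*$ equal to zero, $x^h=t(s)^{\star h}$ for $h<d$, and the free blocks of $W$ equal to those of $BT$. The only possibly nonzero entry of $W-BT$ is then $-t_M^d$. Thus $\sigma_{r+1}(X(s))=O(s^{d^M})$.

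Clearly $\|X(s)-\bar X\|=O(s)$. Since $t_1$ is an entry of $X$ and vanishes on $\mathcal F$ near $\bar X$, we also have $\mathrm{dist}(X(s),\mathcal F)\ge s$ for small $s$. Lemma 4.2 now applies with $N=d^M$. ∎

*Proof of Theorem 4.1(ii).* Let $\omega=k/r$ and $\psi(t)=t\log(1+r/t)$, so that $E(k,r)=\omega\psi(\omega)$.

Suppose first that $3\le\omega<6$. Then $E(k,r)\le36\log(1+r/3)$, so it suffices to show that $1/\theta(k,r)\ge1+r/3$. For $r\le3$, this follows from part (i). For $r>3$, apply Proposition 4.3 with $p=\ell=1$ and $d=1+\lfloor r/2\rfloor$. The right-hand side of (15) is then $2(r+d-1)\le3r$, as required.

Now let $\omega\ge6$, and take

$$p=\min\{\lfloor\omega/6\rfloor,\lceil r/2\rceil\},\qquad\ell=\lfloor\omega/(6p)\rfloor,\qquad d=1+\lfloor r/p\rfloor.$$

Then $2p-1\le r$ and $d\ge2$. Since $(d-1)p\le r$, the right-hand side of (15) is at most $6\ell pr\le k$. Moreover, $\ell p\ge\omega/12$ and $d^2\ge1+r/p$.

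The function $\psi$ is increasing, is bounded by $r$, and satisfies $\psi(t/12)\ge\psi(t)/12$ and $\psi(r/2)\ge r/2$. Either $p\ge\omega/12$ or $p\ge r/2$, and in both cases $\psi(p)\ge\psi(\omega)/12$. Proposition 4.3 gives

$$\log\frac1{\theta(k,r)}\ge\ell p^2\log d\ge\frac\omega{12}\cdot\frac{\psi(p)}2\ge\frac{E(k,r)}{288}.\qquad∎$$

**Remark 3.** Take $\ell=1$, $d=2$ and $r=2p-1$ in Proposition 4.3. This gives an affine set of $n\times n$ matrices, with $n=3p-1$, that admits no exponent larger than $2^{-(n+1)^2/9}$. Thus, for square matrices, an exponent expressed through the size alone must be exponentially small in $n^2$, as the exponent of [6] is.

## 5 Concluding remarks

For linear side constraints, partial regularization is exact without the truncation hypothesis of [15] and without any constraint qualification. The required exponent can be chosen from $k$ and $r$ alone. We determined the best exponent for $k\le r$, and the order of its logarithm for $k\ge3r$.

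In the remaining range $r<k<3r$, our results give only $3\le1/\theta(k,r)\le(1+r)^{O(1)}$. We have also not optimized the absolute constants in the two-sided estimate. For non-polyhedral sets, our results are limited to Remark 1 and Theorem 3.4. In particular, we leave open the semidefinite case with $k\ge r$.
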